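# Permutation-Equivariant Overlapping Graph Patches with Worst-Case Optimal Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A patch-based graph Transformer needs patches that are few, independent of the node ordering, and free of internal bottlenecks. We determine how well these requirements can be met together. Let $k$ be the number of normalized Laplacian eigenvalues that are at most a threshold $\gamma$, and let $0<\delta\le1$. We give a deterministic, permutation-equivariant rule that covers any weighted undirected graph without isolated nodes by at most $k$ connected patches. The nodes lying in several patches carry at most a fraction $\delta$ of the volume, and each patch induces a subgraph with spectral gap $\Omega(\delta\gamma/k^2)$. No eigengap or cluster structure is assumed. In the worst case the factor $\delta/k^2$ is optimal among equivariant rules with at most $k$ patches, so the overlap cannot be removed. On unweighted $n$-node graphs, the rule uses $\mathrm{poly}(n,1/\gamma,1/\delta)$ exact real operations and eigendecompositions.

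## 1 Introduction

Graph neural networks (GNNs) move information along edges, and they do so poorly across small cuts [2]. A Transformer on nodes avoids this problem at quadratic cost. PatchGT, by Gao, Han, Huang, Wang and Liu [1], lies between the two. It counts the $k$ Laplacian eigenvalues up to a threshold $\gamma$, forms $k$ patches by spectral clustering, and applies attention to one token per patch.

Gao et al. argue that patches should be connected, that the model should be permutation invariant, and that communication between patches relieves bottlenecks. Their analysis leaves three issues open. Their bottleneck theorem takes two clusters as given, and they remark that bottlenecks may remain inside a cluster. They ask what happens on graphs without clear clusters. Finally, their invariance proof shows that the distances given to $k$-means do not depend on the labels, which fixes the patches only if $k$-means has a unique answer. On a cycle it does not.

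These issues interact, because removing a bottleneck means choosing a cut, and symmetry may forbid every choice. We therefore ask: *how well connected can the patches be, if there are at most $k$ of them and they may not depend on the node ordering?* Our contributions are as follows.

- We construct an equivariant rule that returns at most $k$ patches, overlapping on at most a fraction $\delta$ of the volume, each with spectral gap $\Omega(\delta\gamma/k^2)$ (Theorem 1). It uses neither randomness nor a canonical labeling.
- With these patches the PatchGT network is exactly invariant, and message passing inside each patch converges at a rate that depends only on $k,\gamma,\delta$ (Corollaries 1 and 2).
- We prove a matching bound for all equivariant rules, which persists even when a number of patches linear in $n$ is allowed (Theorem 2).

## 2 Related Work

Trainable pooling such as DiffPool [4] is equivariant, but it can group distant nodes and is limited by the 1-WL test [1]. Graph ViT [3] enlarges the parts of a graph partition into overlapping patches. Neither guarantees a spectral gap inside the patches.

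The closest mathematical work is that of Oveis Gharan and Trevisan [5]. They partition any graph into at most $k$ parts of inner conductance $\Omega(\lambda_{k+1}/k^2)$, and reach $\Omega(\lambda_{k+1}^2/k^4)$ in polynomial time. Sun, Zhang and Zhou [6] obtain the latter guarantee much faster. Both papers give stronger bounds under a gap assumption. Through Cheeger's inequality, the two general bounds give spectral gaps $\Omega(\gamma^2/k^4)$ and $\Omega(\gamma^4/k^8)$. Their parts are disjoint and also have bounded outer conductance, which we do not control. By Theorem 2, such partitions cannot be equivariant. Higher-order Cheeger inequalities [7, 8] concern outer conductance. Label-independent decompositions are known for tangles [10] and for single-linkage clustering [11], without spectral guarantees.

We borrow several ideas. Building cores first and attaching the other nodes later follows [5]. Measuring sets by their mass in the spectral embedding follows [7]. Our splitting step is a variant of DBSCAN [12], and its analysis is inspired by the approximation of eigenvectors by step functions in [9]. Energies of maps into a star appear in optimal partition problems [13]. We also use Maz'ya's dyadic truncation [14], and Picone's inequality and the ground state transform [15].

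## 3 Equivariant Graph Patches

### 3.1 Background

Let $G=(V,w)$ have $n$ nodes, symmetric weights $w_{xy}\ge0$, no loops, and degrees $\mu(x)>0$. Write $\mu_{\min}$ for the smallest degree. For a node weight $\nu$ and a function $f$ on $S\subseteq V$, put $\nu(f)=\sum_{x\in S}\nu(x)f(x)$ and $\nu(S)=\sum_{x\in S}\nu(x)$. For scalar or vector-valued $f$, define
$$\mathcal E_S(f)=\sum_{\{x,y\}\subseteq S}w_{xy}|f(x)-f(y)|^2,\qquad L_Sf(x)=\sum_{y\in S}w_{xy}(f(x)-f(y)).$$
We write $\mathcal E=\mathcal E_V$, extending functions by zero when needed, and $\|f\|^2=\mu(|f|^2)$.

The eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ of $\mathcal E$ relative to $\mu$ are those of the normalized Laplacian. As in [1], fix $\gamma\in(0,2]$ and let $k=\#\{j:\lambda_j\le\gamma\}$.

**Spectral gap of a patch.** Let $\operatorname{gap}(P)$ be the largest $g$ such that
$$\mathcal E_P(f)\ge g\min_{t\in\mathbb R}\mu\big((f-t)^2\big)\quad\text{for all }f:P\to\mathbb R .$$
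Singletons have infinite gap. Only edges inside $P$ are used, so a positive gap implies that $P$ is connected. Replacing $\mu$ by the degrees within $P$ can only increase the gap.

**Segmentation rules.** A rule assigns to $G$ an unordered family $\mathcal P(G)$ of nonempty sets with union $V$. It is *equivariant* if $\mathcal P(\sigma G)=\{\sigma P:P\in\mathcal P(G)\}$ for every relabeling $\sigma$. The *overlap* of a family is the fraction of $\mu(V)$ carried by the nodes that lie in at least two patches.

### 3.2 Design of the rule

The rule finds disjoint cores by a local search and then extends them to a cover. In this subsection and in Appendices A.1–A.5, **we multiply $w$ by $6/\gamma$ and keep $\mu$ fixed**, so the threshold becomes $6$. Put $a=2^{-13}$.

Let $u_1,\dots,u_k$ be $\mu$-orthonormal eigenfunctions for the first $k$ eigenvalues, and let $\Pi$ be the orthogonal projection onto their span. The *leverage*
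$$\tau(x)=\mu(x)\sum_{j\le k}u_j(x)^2$$
does not depend on the basis, and $\tau(V)=k$.

**States.** A state divides $V$ into *classes*: a possibly empty background $U$ and some *cores*. It also gives each node a height $h(x)\in[0,1]$, which is positive on cores. A core node whose height reaches zero is moved to $U$, and empty cores are deleted. For $x$ in a class $S$, set
$$b(x)=\sum_{y\notin S}w_{xy}(h(x)+h(y)),\qquad \Delta(x)=L_Sh(x)+b(x).$$
We start with the single core $V$ and $h\equiv1$. Each round performs the first of the following steps that applies.

**Step 1: adjusting heights.** This step applies if one of these conditions fails:

- (H1) $\Delta(x)\le(2h(x)-a/2)\mu(x)$ for $x$ in a core;
- (H2) $\Delta(x)\le2a\mu(x)$ for $x\in U$ with $h(x)>0$;
- (H3) $\Delta(x)\ge a(1/2-h(x))\mu(x)$ for $x\in U$.

Let $t_0=a\gamma/48$. Simultaneously, lower each node violating (H1) or (H2) by $\min(t_0,h(x))$, and raise each node violating (H3) by $t_0$.

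**Step 2: creating a core.** This step applies if the following fails:
$$\mathcal E(f)\ge2^{-8}\|f\|^2\quad\text{for all } f\text{ supported in }U.\tag{H4}$$
Let $f$ be the $\mu$-orthogonal projection of $1_U$ onto the lowest eigenspace of $\mathcal E$ among functions supported in $U$. By Perron–Frobenius, $f\ge0$ and $f\neq0$. For $j\in\mathbb Z$, put $g_j=\min(1,(2^{-j}f-1)_+)$ and
$$\Gamma_j=\mu\{g_j=1\}-3a\,\mu\{g_j>0\}-4\mathcal E_U(g_j)-4\sum_{x:\,g_j(x)>0}\ \sum_{y\notin U}w_{xy}.$$
Take the largest $j$ with $\Gamma_j>\mu_{\min}/2$, and let $z=\min(h,1-2g_j)$ on $U$. Make $\{z<0\}$ a new core, and give the nodes of the old background the heights $|z|$.

**Step 3: splitting cores.** For a core $C$, write $\pi=\mu h^2$ on $C$, $M=\pi(C)$ and $m=\tau(C)$. This step applies simultaneously to all cores for which the following fails:
$$\pi(f^2)\le 2^{26}\,\frac{km}{\delta}\,\mathcal E_C(f)\quad\text{whenever }\pi(f)=0.\tag{H5}$$
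Let $g$ be the lowest eigenvalue of $\mathcal E_C$ relative to $\pi$ on functions of $\pi$-mean zero. Use a $\pi$-orthonormal basis of its *whole* eigenspace as the coordinates of a map $\Phi$, scaled so that $\pi(|\Phi|^2)=M$. The distance $d(x,y)=|\Phi(x)-\Phi(y)|$ does not depend on the basis.

At a scale $\rho>0$, call $x\in C$ *dense* if
$$p_\rho(x):=\sum_{y\in C}\tau(y)e^{-d(x,y)/\rho}\ge\tfrac18 .$$
Link two dense nodes if their distance is at most $2\rho$. For each resulting component $Z$, put
$$\eta_Z(x)=(1-d(x,Z)/\rho)_+,\qquad W_Z=\{\eta_Z>0\}.$$
The sets $W_Z$ are disjoint. Let $N(\rho)=m-\max_Z\tau(W_Z)$.

Define $\rho_j=2^{j-9}/m$ and $N_j=4^{-j-1}m$. Use the scale $\rho_j$ for the least $j\ge0$ with $N(\rho_j)>N_j$. Replace $C$ by the cores $W_Z$ with heights $\min(h,\eta_Z)$, and move the rest of $C$ to $U$ at height zero.

**Forming the patches.** When no step applies, list the cores as $C_1,\dots,C_{k'}$ in any order. For $x\in U$, set
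$$q_i(x)=\sum_{y\in C_i}w_{xy}(h(x)+h(y))-\frac{a\,\tau(C_i)}{9k}\,\mu(x).$$
On each connected component of $U$, let $u$ be the positive lowest eigenvector of the matrix $L_U+\operatorname{diag}(\sum_iq_i)$, with entries summing to one. Put
$$\theta(x,y)=w_{xy}(u(x)-u(y))_+,\qquad I(x)=\sum_{y\in U}\theta(y,x).$$
In increasing order of $u$, compute
$$c_i(x)=q_i(x)u(x)+\sum_{y\in U}\theta(x,y)\alpha_i(y),\qquad \alpha_i(x)=\min\Big(1,\frac{c_i(x)_+}{I(x)}\Big),\tag{1}$$
with $\alpha_i(x)=0$ if $I(x)=0$. Nodes with equal values of $u$ do not affect one another. The patches are
$$P_i=C_i\cup U_i,\qquad U_i=\{x\in U:c_i(x)\ge0\}.$$

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Few patches with a large spectral gap

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $\gamma\in(0,2]$ and $\delta\in(0,1]$, the rule of Section 3.2 is well defined and equivariant. On every weighted undirected graph without isolated nodes, it returns at most $k$ patches that cover $V$, have overlap at most $\delta$, and satisfy*
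$$\operatorname{gap}(P)\ge c\,\frac{\delta\gamma}{k^2}.$$
*Each patch contains a core that meets no other patch. The cores satisfy the same gap bound, and together they carry at least a fraction $1-\delta$ of the volume.*

*The search stops after $O\big(n\,\frac{\mu(V)}{\mu_{\min}}(\frac1\gamma+\frac k\delta)\big)$ rounds. Each round, and the final covering, uses $\mathrm{poly}(n)$ exact real operations (including elementary functions and rounding) and symmetric eigendecompositions.*

For unweighted graphs, $\mu(V)/\mu_{\min}\le n^2$.

The main difficulty lies in Step 3. A core with a small gap has a sparse cut, but the images of that cut under symmetries may cross one another. Linking dense nodes involves no choice, although it could link the whole core into one chain. We show that the length of a chain is bounded in terms of its leverage. When (H5) fails, the core is too spread out for this to happen at every scale.

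### 4.2 Permutation invariance

The patch readout and the coarse adjacency matrix of [1] make sense for overlapping patches without change.

**Corollary 1.** *With the patches of Theorem 1, the PatchGT network function is invariant under node permutations, for all node features, edge features and network weights.*

### 4.3 Bottlenecks inside a patch

Attention handles communication between patches. The next statement controls the communication that is left to message passing.

**Corollary 2.** *Let $P$ be a patch from Theorem 1, and let $g_0=c\delta\gamma/k^2$. For every $X\subseteq P$, the edges between $X$ and $P\setminus X$ have total weight at least $\frac{g_0}{2}\min(\mu(X),\mu(P\setminus X))$. Moreover, $t$ rounds of the update $f\mapsto f-L_Pf/(2\mu)$ multiply the $L^2(\mu)$ distance from $f$ to its mean on $P$ by at most $e^{-g_0t/2}$.*

### 4.4 Comparison with other segmentation rules

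**Theorem 2.** *Consider any equivariant rule, with no limit on its running time.*

*(a) For all $k\ge3$ and $0<\delta\le1/4$, there are arbitrarily large connected unweighted graphs with exactly $k$ eigenvalues at most $\gamma=1/2$ and the following property. If the rule returns fewer than $\delta n/2$ patches with overlap at most $\delta$, then some patch has gap at most $4\pi^2\delta\gamma/k^2$.*

*(b) For every odd $k\ge3$ and prime $n>k$, there is a threshold $\gamma$ such that the $n$-cycle has exactly $k$ eigenvalues at most $\gamma$ and the following property. If the rule returns fewer than $n$ patches, with any overlap, then some patch has gap at most $\pi^2\gamma/(k-1)^2$.*

Thus the factor $\delta/k^2$ is optimal over the whole range of $\delta$. Letting $\delta\to0$ in (a) shows that equivariant *partitions* into at most $k$ parts have no positive guarantee in terms of $k$ and $\gamma$. The loss in (b) is entirely due to equivariance, since $k$ nearly equal arcs have gap $\Omega(\gamma)$.

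The cycle also shows why invariance of the original PatchGT needs an assumption on ties. Fix a partition of a prime cycle into $k$ parts, with $1<k<n$, and mark two nodes of one part. Some rotation moves the marks into different parts. The two inputs are isomorphic and have the same adjacency matrix, but one has a single marked patch and the other has two.

## 5 Conclusion and Limitations

Equivariant, connected patches can be chosen within the token budget of PatchGT, whether or not the graph has clear clusters. With overlap $\delta$, the best general guarantee for their spectral gap is of order $\delta\gamma/k^2$.

The result is theoretical. The constant $c$ is very small, and we make no claim about prediction accuracy. The running time and the exact equivariance refer to exact real arithmetic. Our overlap counts each shared node once, although such a node may lie in as many as $k$ patches. Running the rule with $\delta/k$ gives $\sum_P\mu(P)\le(1+\delta)\mu(V)$ and gap $\Omega(\delta\gamma/k^3)$. We do not know the best exponent under that stronger requirement.

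## A Appendix

### A.1 Basic inequalities

For vector-valued $f$ on $V$, the spectral theorem and Cauchy–Schwarz give
$$\mathcal E(f)\ge6\big(\|f\|^2-\|\Pi f\|^2\big),\qquad \|\Pi f\|^2\le\tau(\operatorname{supp}f)\,\|f\|^2.\tag{2}$$
For scalar $f$ and $u>0$, the AM–GM inequality gives Picone's inequality
$$(u(x)-u(y))\Big(\frac{f(x)^2}{u(x)}-\frac{f(y)^2}{u(y)}\Big)\le(f(x)-f(y))^2.\tag{3}$$
Summing over the edges of $S$ yields
$$\mathcal E_S(f)\ge\sum_{x\in S}f(x)^2\,\frac{L_Su(x)}{u(x)}.\tag{4}$$
Now let $S$ be a class and let $f$ be vector-valued on $S$. Expanding squares gives
$$\mathcal E_S(hf)=\sum_{\{x,y\}\subseteq S}w_{xy}h(x)h(y)|f(x)-f(y)|^2+\sum_{x\in S}|f(x)|^2h(x)L_Sh(x).$$
The edges leaving $S$ contribute at most $\sum_{x\in S}|f(x)|^2h(x)b(x)$ to $\mathcal E(hf)$. Therefore
$$\mathcal E(hf)\le\mathcal E_S(f)+\sum_{x\in S}|f(x)|^2h(x)\Delta(x).\tag{5}$$

**Lemma 1.** *Assume (H1). There are at most $k$ cores, and each core $C$ satisfies the following.*

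1. *$m\ge2/3$ and $M\ge a^2\mu_{\min}/16$.*
2. *If $f$ is vector-valued on $C$ and $\|\Pi(hf)\|^2\le\frac12\|hf\|^2$, then $\pi(|f|^2)\le\mathcal E_C(f)$.*
3. *Every $f:C\to\mathbb R$ satisfies $(\mu+b)(f^2)\le A\big(\mathcal E_C(f)+\pi(f^2)\big)$, where $A=64/a^2$.*

*Proof.* By (5) and (H1),
$$\mathcal E(hf)\le\mathcal E_C(f)+2\pi(|f|^2).\tag{6}$$
In particular, $\mathcal E(h1_C)\le2\|h1_C\|^2$. An edge meets at most two cores, so $\mathcal E(f)\le4\|f\|^2$ on the span of the functions $h1_C$. Hence there are at most $k$ cores. Applying (2) to $h1_C$ gives $2\ge6(1-m)$, so $m\ge2/3$. At a maximum of $h$ on $C$ we have $\Delta\ge0$, so (H1) gives $h\ge a/4$ there. This proves part 1.

Under the hypothesis of part 2, (2) gives $\mathcal E(hf)\ge3\pi(|f|^2)$. Comparing with (6) proves the claim.

For part 3, apply (4) with $u=2-h\in[1,2]$. By (H1), $L_Cu\ge b+a\mu/2-2\mu h$, and so
$$\mathcal E_C(f)\ge\tfrac12b(f^2)+\tfrac a4\mu(f^2)-2\mu(hf^2).$$
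Since $2h\le a/8+8h^2/a$, we get $\frac a8(\mu+b)(f^2)\le\mathcal E_C(f)+\frac8a\pi(f^2)$. ∎

### A.2 An equivariant split exists

Assume (H1), and let $C$ violate (H5). In the notation of Step 3, $\mathcal E_C(\Phi)=gM$ and $g<2^{-26}\delta/(km)$. Hence, for $j\ge0$,
$$\frac{gM}{\rho_j^2}\le\frac{\delta MN_j}{64k}\le\frac M{256}.\tag{7}$$

**Lemma 2.** *At any scale $\rho$, the nodes of $C$ that are not dense have $\pi$-mass at most $3gM/\rho^2$.*

*Proof.* The function $\log p_\rho$ is $(1/\rho)$-Lipschitz for $d$. So is
$$\chi=\min\big(1,(1-\log(8p_\rho))_+\big).$$
We have $\chi=1$ on the nodes that are not dense, and $p_\rho\le e/8$ on the support of $\chi$.

The Gaussian kernel $K(x,y)=e^{-d(x,y)^2/\rho^2}$ is positive semidefinite, so $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$ for some unit vectors $\Psi(x)$. Then
$$|\chi(x)\Psi(x)-\chi(y)\Psi(y)|^2=(\chi(x)-\chi(y))^2+2\chi(x)\chi(y)(1-K(x,y))\le\frac{3d(x,y)^2}{\rho^2}.$$
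Thus $\mathcal E_C(\chi\Psi)\le3gM/\rho^2$.

Put $v=h\chi$. By Cauchy–Schwarz in the index $j$, followed by AM–GM,
$$\begin{aligned}\|\Pi(v\Psi)\|^2&=\sum_{x,y\in C}\mu(x)\mu(y)v(x)v(y)K(x,y)\sum_{j\le k}u_j(x)u_j(y)\\&\le\sum_{x,y\in C}v(x)\sqrt{\mu(x)\tau(y)}\;v(y)\sqrt{\mu(y)\tau(x)}\;K(x,y)\\&\le\sum_{x\in C}\mu(x)v(x)^2\sum_{y\in C}\tau(y)K(x,y).\end{aligned}$$
Since $e^{-s^2}\le e^{1/4-s}$, the inner sum is at most $e^{5/4}/8<1/2$ wherever $v(x)\ne0$. Lemma 1(2), applied to $\chi\Psi$, gives $\pi(\chi^2)\le3gM/\rho^2$. ∎

By (7) and Lemma 2, there are dense nodes at every scale $\rho_j$.

**Lemma 3.** *There is $j\ge0$ with $N(\rho_j)>N_j\ge1/8$.*

*Proof.* Let $J\ge0$ be least with $N_J\le1/2$. Since $m\ge2/3$, we have $N_J\ge1/8$, and so $2^J\le\sqrt{2m}$. Suppose that $N(\rho_j)\le N_j$ for all $0\le j\le J$.

At scale $\rho_j$, choose a component $Z_j$ whose set $W_j=W_{Z_j}$ has the largest leverage. Then $\tau(C\setminus W_j)\le N_j\le m/4$, so consecutive sets $W_j$ intersect. Fix $x_0\in W_0$, and put $W_{-1}=\{x_0\}$ and $N_{-1}=m$. Define
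$$f(x)=d(x,x_0),\qquad r_j=\max_{W_j}f .$$

We first bound $r_j-r_{j-1}$ for $0\le j\le J$. Write $\rho=\rho_j$. The set $Z_j$ contains a node with $f<r_{j-1}+\rho$ and a node with $f>r_j-\rho$. These nodes are joined in $Z_j$ by steps of length at most $2\rho$. Hence every $s$ in the possibly empty interval
$$\big[\,r_{j-1}+\rho\log(48m),\ r_j-\rho\,\big]$$
is within $\rho$ of $f(x)$ for some dense $x$. Since $|s-f(y)|\le\rho+d(x,y)$,
$$\sum_{y\in C}\tau(y)e^{-|s-f(y)|/\rho}\ge\frac{p_\rho(x)}{e}\ge\frac1{24}.$$
The nodes of $W_{j-1}$ contribute at most $m\cdot(48m)^{-1}=1/48$ to this sum, so the other nodes contribute at least $1/48$. The contribution of those other nodes has integral at most $2\rho N_{j-1}$ over $s\in\mathbb R$. The interval therefore has length at most $96\rho N_{j-1}$. Using $1+\log(48m)\le6\sqrt m$ for $m\ge2/3$, we obtain
$$r_j-r_{j-1}\le\rho_j\big(6\sqrt m+96\cdot4^{-j}m\big).$$
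Summing from $r_{-1}=0$ gives
$$r_J\le\rho_0\big(12\sqrt2\,m+192\,m\big)<\tfrac12 .$$

The function $v=(f-r_J)_+$ is supported in $C\setminus W_J$, which has leverage at most $1/2$. By (2) and Lemma 1(2), $\pi(v^2)\le\mathcal E_C(v)\le gM$. Since $\Phi$ has $\pi$-mean zero,
$$M=\pi(|\Phi|^2)\le\pi(f^2)\le2r_J^2M+2\pi(v^2)\le\big(\tfrac12+2g\big)M<M .$$
This is a contradiction. ∎

### A.3 The search terminates

Let $\ell(x,y)=|h(x)-h(y)|$ if $x$ and $y$ are in the same class, and $\ell(x,y)=h(x)+h(y)$ otherwise. For a core $C$, put
$$\kappa(C)=1+\frac\delta2\Big(1-\frac{\tau(C)}k\Big)\in[1,2].$$
Define the potential
$$F=\sum_{C}\sum_{x\in C}\mu(x)\big(\kappa(C)h(x)^2-2ah(x)\big)+a\sum_{x\in U}\mu(x)\big(2h(x)-h(x)^2\big)-\sum_{\{x,y\}}w_{xy}\ell(x,y)^2 .$$
We call the node terms *rewards* and the edge terms *costs*. Initially $F=(1-2a)\mu(V)$, and always $F\le2\mu(V)$. Moving a core node of height zero to $U$ leaves all costs unchanged and decreases no reward.

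**Lemma 4.** *Each step is well defined and does not decrease $F$. It either increases $F$ by $\Omega(\mu_{\min}\min(\gamma,\delta/k))$ or decreases the number of nodes with positive height.*

*Proof.* **Step 1.** The scaled weights at $x$ sum to $6\mu(x)/\gamma$. If $x\in U$ and $h(x)>1-t_0$, then $\Delta(x)\ge-6t_0\mu(x)/\gamma=-a\mu(x)/8$, so (H3) holds at $x$. Heights therefore stay in $[0,1]$.

If each height changes by $t_x$, where $|t_x|\le t_0$, the total cost increases by at most
$$2\sum_xt_x\Delta(x)+\frac{12}\gamma\sum_x\mu(x)t_x^2\le2\sum_xt_x\Delta(x)+\frac a4\sum_x\mu(x)|t_x|.$$
Consider the change in the reward at a moving node $x$, minus $2t_x\Delta(x)$. After division by $\mu(x)|t_x|$, it is at least

- $(2a-4h)+(4h-a)=a$ if $x$ violates (H1);
- $-2a+4a=2a$ if $x$ violates (H2);
- $a(2-2h-t_0)-a(1-2h)=a(1-t_0)$ if $x$ violates (H3).

So $F$ increases by at least $\frac a2\sum_x\mu(x)|t_x|$. Either some $|t_x|$ equals $t_0$, or every moving node drops to height zero.

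**Step 2.** Fix any $j$. We claim that the move using $g_j$ increases $F$ by at least $\Gamma_j$.

Nodes with $g_j=0$ are unchanged. A node with $g_j>0$ had reward at most $a\mu(x)$. Its new reward is at least $-2a\mu(x)$, and at least $(1-2a)\mu(x)$ if $g_j=1$. An edge inside the old background has new cost
$$w_{xy}(z(x)-z(y))^2\le w_{xy}(h(x)-h(y))^2+4w_{xy}(g_j(x)-g_j(y))^2 .$$
An edge from $\{g_j>0\}$ to an old core has new cost at most $4w_{xy}$. This proves the claim.

Next, $\sum_j2^j|g_j(x)-g_j(y)|=|f(x)-f(y)|$, so $\sum_j4^j\mathcal E_U(g_j)\le\mathcal E_U(f)$. Geometric sums give, pointwise,
$$\sum_j4^j1_{\{g_j>0\}}\le\tfrac43f^2,\qquad\sum_j4^j1_{\{g_j=1\}}\ge\tfrac1{12}f^2 .$$
Since $\mathcal E(f)<2^{-8}\|f\|^2$,
$$\sum_j4^j\Big(\Gamma_j-\tfrac12\mu\{g_j=1\}\Big)\ge\Big(\frac1{24}-4a\Big)\|f\|^2-\frac{16}3\mathcal E(f)>0 .$$
Thus some $j$ has $\frac12\mu\{g_j=1\}<\Gamma_j\le\mu\{g_j=1\}$. For this $j$ the set $\{g_j=1\}$ is nonempty, so $\Gamma_j>\mu_{\min}/2$. A largest such $j$ exists because $g_j=0$ for large $j$. Only $O(n)$ of the functions $g_j$ are distinct, so it can be found efficiently.

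**Step 3.** By Lemma 3, the scale $\rho=\rho_j$ exists and $N_j\ge1/8$. No height increases, so no edge between two different old classes becomes more costly. It suffices to treat each split core separately.

Each $\eta_Z$ is $(1/\rho)$-Lipschitz. So if $x,y$ lie in the same $W_Z$, the new value of $\ell(x,y)$ is at most $\max(|h(x)-h(y)|,d(x,y)/\rho)$. If $x\in W_Z$ and $y\in W_{Z'}$ with $Z\ne Z'$, then $d(Z,Z')>2\rho$ gives $\eta_Z(x)+\eta_{Z'}(y)\le d(x,y)/\rho$. If $y$ is moved to $U$, then $\eta_Z(x)\le d(x,y)/\rho$ for every $Z$. Altogether, the cost inside $C$ increases by at most $gM/\rho^2$.

A node that is not dense loses at most $2\pi(x)$ in reward. A dense node keeps its height, and its coefficient $\kappa$ increases by at least $\delta N(\rho)/(2k)$. By Lemma 2 and (7), $F$ increases by at least
$$\frac{\delta N_j}{2k}\Big(M-\frac{3gM}{\rho^2}\Big)-\frac{7gM}{\rho^2}\ge\frac{\delta MN_j}{4k}\ge\frac{\delta M}{32k}.$$
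Finally, $M\ge a^2\mu_{\min}/16$ by Lemma 1. ∎

### A.4 Covering the background

In this subsection the search has stopped, so (H1)–(H5) hold. There is at least one core, because constant functions violate (H4) when $U=V$.

**Lemma 5.** *Every $f:U\to\mathbb R$ satisfies $\mathcal E_U(f)+b(f^2)\ge\frac a9\mu(f^2)$.*

*Proof.* For $h\in[0,1]$ we have $(1/2-h)/(1+h)\ge1/4-2h^2$. Applying (4) with $u=1+h$ and using (H3) gives
$$\tfrac a4\mu(f^2)\le\mathcal E_U(f)+b(f^2)+2a\,\mu(h^2f^2).$$
By (H4), (5) and (H2),
$$2^{-8}\mu(h^2f^2)\le\mathcal E(hf)\le\mathcal E_U(f)+2a\,\mu(f^2).$$
Since $2a\cdot2^8=1/16$, substitution gives $\frac a8\mu(f^2)\le\frac{17}{16}\mathcal E_U(f)+b(f^2)$, which implies the claim. ∎

**Lemma 6.** *The sets $U_i$ cover $U$, and $\mathcal E_{U_i}(f)+q_i(f^2)\ge0$ for every $f:U_i\to\mathbb R$.*

*Proof.* Put $q=\sum_iq_i$. Since $\sum_i\tau(C_i)\le k$, we have $q\ge b-a\mu/9$. By Lemma 5, $L_U+\operatorname{diag}(q)$ is positive semidefinite. Hence $L_Uu+qu\ge0$, which reads
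$$q(x)u(x)+\sum_y\theta(x,y)\ge I(x).$$

We show by induction, in increasing order of $u$, that $\sum_ic_i(x)\ge I(x)$, and that $\sum_i\alpha_i(x)\ge1$ if $I(x)>0$. If $\theta(x,y)>0$, then $y$ precedes $x$ and $I(y)>0$. Summing (1) over $i$ therefore proves the first assertion at $x$. For the second, either some $\alpha_i(x)=1$, or $\sum_i\alpha_i(x)=\sum_ic_i(x)_+/I(x)\ge1$. In particular, some $c_i(x)$ is nonnegative, so the $U_i$ cover $U$.

Now let $f$ be defined on $U_i$, and put $v=f^2/u$. The function $\alpha_i$ takes values in $[0,1]$ and vanishes outside $U_i$. By (3) and (1),
$$\begin{aligned}\mathcal E_{U_i}(f)&\ge\sum_{x,y\in U_i}\theta(x,y)\alpha_i(y)\big(v(x)-v(y)\big)\\&\ge\sum_{x\in U_i}v(x)\big(c_i(x)-q_i(x)u(x)-\alpha_i(x)I(x)\big)\ \ge\ -q_i(f^2).\end{aligned}$$
The last step uses $\alpha_iI\le c_i$ on $U_i$. ∎

### A.5 Proof of Theorem 1

**Running time.** By Lemma 4 and the bounds on $F$, there are $O\big(\frac{\mu(V)}{\mu_{\min}}(\frac1\gamma+\frac k\delta)\big)$ rounds with the stated gain. At most $n$ other rounds can occur consecutively. The cost of each round is clear from its description.

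**Equivariance.** The initial state and $\tau$ commute with relabeling, and each step preserves this property. Step 1 treats all violating nodes at once. Step 2 uses a projection onto a whole eigenspace and a numerically specified index. Step 3 treats all violating cores at once, and uses only basis-independent distances, connected components and a numerically specified scale. The vector $u$ is unique, and (1) treats all cores alike. Hence the unordered family of patches is equivariant.

**Number and overlap.** Lemmas 1 and 6 give at most $k$ patches covering $V$. Each core meets only its own patch. The reward per unit volume is at most $1+\delta/2-2a$ in a core and at most $a$ in $U$. Since $F$ never decreases,
$$(1-2a)\mu(V)\le(1+\delta/2-2a)\big(\mu(V)-\mu(U)\big)+a\mu(U).$$
Thus $(1+\delta/2-3a)\mu(U)\le\frac\delta2\mu(V)$, and so $\mu(U)\le\delta\mu(V)$.

**Gap.** Let $f:P_i\to\mathbb R$, and subtract a constant so that $f$ has $\pi$-mean zero on $C_i$. Put $K_i=2^{26}k\tau(C_i)/\delta\ge1$. By (H5) and Lemma 1(3),
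$$\sum_{x\in C_i}(\mu(x)+b(x))f(x)^2\le2AK_i\,\mathcal E_{C_i}(f).\tag{8}$$
For $x\in U_i$ and $y\in C_i$ we have
$$(h(x)+h(y))f(x)^2\le4(f(x)-f(y))^2+2(h(x)+h(y))f(y)^2 .$$
Combining this with Lemma 6 and (8),
$$\begin{aligned}\frac{a\,\tau(C_i)}{9k}\sum_{x\in U_i}\mu(x)f(x)^2&\le\mathcal E_{U_i}(f)+4\sum_{x\in U_i,\,y\in C_i}w_{xy}(f(x)-f(y))^2+2\sum_{y\in C_i}b(y)f(y)^2\\&\le4AK_i\,\mathcal E_{P_i}(f).\end{aligned}$$
The factor $\tau(C_i)$ cancels. Adding (8) and using $\tau(C_i)\le k$ gives
$$\sum_{x\in P_i}\mu(x)f(x)^2\le2^{26}A\Big(\frac{36}a+2\Big)\frac{k^2}\delta\,\mathcal E_{P_i}(f).$$
Undoing the scaling of $w$ multiplies gaps by $\gamma/6$, which proves the bound for $P_i$. The bound for $C_i$ follows from (8) in the same way. ∎

### A.6 Proofs of Corollaries 1 and 2

From here on, $w$ denotes the original weights.

A relabeling permutes the outputs of the node-level GNN and, by Theorem 1, carries patches to patches. The tokens and the coarse graph are therefore unchanged up to a common reordering. The patch-level GNN commutes with this reordering, and attention from the learned query does not depend on it. This proves Corollary 1.

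For Corollary 2, apply the definition of the gap to $1_X$. The cut has weight at least $g_0\mu(X)\mu(P\setminus X)/\mu(P)$, which gives the first claim. The update is self-adjoint in $L^2(\mu)$ and fixes constants. Since $\mathcal E_P(f)\le2\mu(f^2)$, its eigenvalues on mean-zero functions lie in $[0,1-g_0/2]$. This gives the second claim. ∎

### A.7 Proof of Theorem 2

Every automorphism of $G$ permutes the patches returned by an equivariant rule.

**(a)** Take any integer $t\ge1$, and let $s=\lfloor t/\delta\rfloor$. For $i\in\mathbb Z/k\mathbb Z$, let $X_i$ be a clique with $s$ nodes and $Y_i$ an independent set with $t$ nodes. Join $Y_i$ completely to $X_i\cup X_{i+1}$. Write $X=\bigcup X_i$ and $Y=\bigcup Y_i$. Nodes of $Y$ have degree $2s$, and nodes of $X$ have degree $s-1+2t\ge t/\delta$.

If $f$ sums to zero on every $X_i$, its adjacency quadratic form equals $-\sum_{x\in X}f(x)^2\le0$. These are $k$ linear constraints, so $\lambda_{k+1}\ge1$. If instead $f$ equals $z_i$ on $X_i$ and $(z_i+z_{i+1})/2$ on $Y_i$, then
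$$\frac{\mathcal E(f)}{\|f\|^2}\le\frac{\frac{st}2\sum_i(z_i-z_{i+1})^2}{\frac{st}\delta\sum_iz_i^2}\le2\delta\le\frac12 .$$
So exactly $k$ eigenvalues are at most $\gamma=1/2$. The choice $z_i=\cos(2\pi i/k)$ gives a mean-zero function, and hence
$$\lambda_2\le2\delta\sin^2(\pi/k)\le4\pi^2\delta\gamma/k^2 .$$

Consider the automorphisms generated by permutations within the sets $X_i,Y_i$ and by rotations and reflections of the ring. They act transitively on $X$, on $Y$, and on the edges between $X$ and $Y$. The set $X$ has more than half of the volume, and $Y$ has the fraction
$$\frac{2t}{s-1+4t}>\frac{2\delta}{1+4\delta}\ge\delta .$$
The set of shared nodes is invariant and has volume fraction at most $\delta$, so it is empty. Thus the patches form a partition. We may assume that they are connected, since a disconnected patch has gap zero.

There are fewer than $\delta n/2\le kt$ patches, so some node of $Y$ is not a singleton patch. Then some edge between $X$ and $Y$ lies inside a patch. By transitivity, every such edge does. These edges connect $V$, so the only patch is $V$, and its gap is $\lambda_2$.

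**(b)** The eigenvalues of the cycle are $2\sin^2(\pi j/n)$ for $|j|\le(n-1)/2$. Write $k=2r+1$ and take $\gamma=2\sin^2(\pi r/n)$. Exactly $k$ eigenvalues are at most $\gamma$, and $\gamma\ge8r^2/n^2$.

Since $n$ is prime, every nonempty proper subset of $V$ has $n$ distinct rotations. A rotation-invariant family with fewer than $n$ patches is therefore $\{V\}$. Its gap is
$$2\sin^2(\pi/n)\le\frac{2\pi^2}{n^2}\le\frac{\pi^2\gamma}{(k-1)^2}.\qquad∎$$
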